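# A Behavioral Capital Asset Pricing Model in Complete Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines equilibrium prices in a complete market with finitely many types of cumulative prospect theory investors, a continuum of each, who take the risk-free return as reference point and face no limit on leverage. A type either has a two-piece power utility with a common exponent, or has a general S-shaped utility, asymptotically more elastic on losses than on gains, and enters freely at a fixed participation cost. The probability distortions are differentiable and may have any shape. We assume an atomless market payoff, a source of randomness independent of it, and conditions on loss aversion and on tails. The equilibrium pricing kernel is then unique: among the kernels that offer no type more than its participation cost, it is the one that makes the market portfolio cheapest.

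Suppose further that the loss distortions and loss utilities vary regularly with indices $0<\delta_j<\beta_j$, and that the market has a regular lower tail. Then the kernel either is constant on the worst states, which requires a payoff bounded below, or has a power tail of index $1/(1-\max_j\delta_j/\beta_j)$. In particular it is never lognormal. For a class of one-type power economies with undistorted gains, the equilibrium is obtained in closed form up to one scalar equation.

## 1 Introduction

A theory of portfolio selection becomes a theory of prices when the optimal portfolios are required to add up to the market. Mean–variance analysis leads in this way to the capital asset pricing model (CAPM), and expected utility to its consumption-based version. This paper takes the same step for the cumulative prospect theory (CPT) of Tversky and Kahneman (1992).

The portfolio problem in a complete continuous-time market was solved by Jin and Zhou (2008). They found that it is easily ill-posed, and that an optimal investor finances her gains by accepting one fixed loss on the most expensive states. They took the pricing kernel as given, and closed by asking for a behavioral CAPM. Their findings show why this is difficult:

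- Demand is not defined at every kernel, and the kernels at which it is defined form a set with empty interior in $L^1$.
- A payoff with a single loss level cannot equal a continuously distributed market return, so no investor holds the market portfolio.
- Preferences are not convex, and the kernel cannot be read off the marginal utility of a representative CPT investor.

Earlier equilibrium results cover other settings. Barberis and Huang (2008) study normally distributed assets together with one skewed security. They observe that identical CPT investors may have to hold different portfolios, all of value zero. We adopt their reference point and build on this observation. De Giorgi, Hens and Rieger (2010) show that CPT equilibria can fail to exist, and obtain existence with finitely many states, a continuum of agents and nonnegative wealth. For recent existence theory with nonconvex preferences and finitely many commodities, see He, Sun, Wu and Yannelis (2026). Ingersoll (2016) shows that the usual aggregation arguments fail under CPT even in complete markets. Xia and Zhou (2016) and Jin, Xia and Zhou (2019) derive equilibrium kernels under probability distortion, but with concave utilities. To our knowledge, the equilibrium kernel of a complete atomless market with both S-shaped utilities and distortions has not been identified or shown to be unique.

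We first minimize the price of the market portfolio over the kernels that offer no investor more than her participation cost. The multiplier of this problem turns out to be a population of investors, each holding a portfolio of the Jin–Zhou form. The problem itself resembles the good-deal bounds of Bernardo and Ledoit (2000) and Černý and Hodges (2002), and the convexifying effect of a continuum goes back to Aumann (1966). The work lies in showing that the multiplier consists of actual portfolios, that this linear program has only one solution, and in finding the shape of that solution.

Under the assumptions of Section 2, the paper contributes: 1) uniqueness of the equilibrium kernel and a variational formula for it, with heterogeneous investors and no shape restriction on the distortions; 2) under regular variation, a law for the price of crashes whose exponent depends only on attitudes to losses; 3) a closed-form equilibrium for a class of power economies; and 4) an equity premium that is positive and proportional to the size of aggregate risk.

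Section 2 sets up the economy, Section 3 discusses ill-posedness, and Section 4 states the main results. Sections 5–7 develop the tools, and Section 8 completes the proofs. Section 9 solves the power example, Section 10 treats the equity premium, and Section 11 concludes. Two technical lemmas are placed in an appendix.

## 2 The Model

Let $(\Omega,\mathcal F,P)$ describe the information at a terminal time $T$. The market is complete, so we work directly with terminal payoffs. Prices are quoted in units of the bond paying 1 at $T$. A *kernel* is a random variable $\rho\ge0$ with $E\rho=1$, and a *claim* is a random variable that is bounded below. The payoff of the market portfolio is $M$.

**Assumption 2.1.** $M$ is integrable and has no atom. There is a uniform random variable $\zeta$ independent of $M$.

The second requirement holds, for instance, when $M$ is a function of the terminal value of a Brownian motion. Let $m$ be the right-continuous quantile function of $M$. It is strictly increasing, and $M=m(U)$ with $U$ uniform on $(0,1)$.

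There are $J<\infty$ types of investors. An investor's reference point is the risk-free return on her own initial wealth. Her gain is therefore a claim $X$ with $E[\rho X]=0$, whatever her wealth. Type $j$ values it by
$$V^j(X)=V^j_+(X^+)-V^j_-(X^-),\qquad V^j_\pm(Y)=\int_0^\infty T^j_\pm\big(P\{u^j_\pm(Y)>y\}\big)\,dy,$$
and pays a utility cost $\kappa_j\ge0$ for participating in the market. An investor who stays out holds the bond and obtains 0. We drop the index $j$ when discussing a single type.

**Assumption 2.2.** For each type, $u_\pm:[0,\infty)\to[0,\infty)$ are continuous, strictly increasing, strictly concave, unbounded and $C^1$ on $(0,\infty)$, with $u_\pm(0)=0$ and $u_+'(0+)=\infty$. The distortions $T_\pm$ are increasing homeomorphisms of $[0,1]$, differentiable on $(0,1)$. Each type is of one of two kinds:

- **(P)** $u_+(x)=x^\alpha$ and $u_-(x)=kx^\alpha$, with $0<\alpha<1$ and $k>0$, and $\kappa=0$;
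- **(G)** $\limsup_{x\to\infty}xu_+'(x)/u_+(x)<\liminf_{x\to\infty}xu_-'(x)/u_-(x)$, and $\kappa>0$.

**Assumption 2.3.** For each type, $V(X)<\kappa$ for every nonzero claim with $EX=0$, and $T_-(p)u_-(1/p)\to\infty$ as $p\downarrow0$.

Thus nobody enters the market merely to gamble at fair odds. Define
$$\chi_j(p)=\frac1{(u_-^j)^{-1}\big(1/T^j_-(p)\big)},\qquad \chi=\min_j\chi_j .$$
For $u_-^j(x)=kx^\beta$ we have $\chi_j=(kT^j_-)^{1/\beta}$.

**Assumption 2.4.** $\int_{(0,1/2]}\chi\,dm<\infty$.

This is automatic if $M$ is bounded below. Assumptions 2.1–2.4 are in force unless stated otherwise. The value of the portfolio problem of type $j$ is
$$v_j(\rho)=\sup\{V^j(X):X\text{ is a claim},\ E[\rho X]\le0\}.$$

**Definition 2.1.** An *equilibrium* consists of a kernel $\rho$ with $E[\rho|M|]<\infty$, a finite measure space $(I,di)$ of participants with measurable types $j(i)$, and jointly measurable claims $X_i$, such that:

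1. $v_j(\rho)\le\kappa_j$ for every $j$;
2. $E[\rho X_i]=0$ and $V^{j(i)}(X_i)=\kappa_{j(i)}$ for every $i$;
3. $\int_IE|X_i|\,di<\infty$ and $\int_IX_i\,di=M-E[\rho M]$ a.s.

**Remark 2.1.** For kind (P), homogeneity gives $v_j(\rho)\in\{0,\infty\}$. Condition 1 then says exactly that the portfolio problem is well-posed, and condition 2 that $X_i$ solves it. Any positive mass can be prescribed for such a type: rescale its measure and, inversely, its claims, or let all its members hold 0 if it is absent from $I$. For these types Definition 2.1 is ordinary competitive equilibrium. For kind (G), conditions 1 and 2 describe free entry at a fixed cost [cf. Allen and Gale (1994)], and the participating mass is endogenous. Fixed populations with general utilities are treated in Corollary 4.2.

We shall work with quantiles. A *profile* is a non-decreasing, right-continuous function $Z:(0,1)\to\mathbb R$ that is bounded below. We identify it with the claim $Z(U)$. With $w(s)=1-T_+(1-s)$,
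$$V(Z)=\int_0^1u_+(Z^+)\,dw-\int_0^1u_-(Z^-)\,dT_- .$$
For a kernel $\rho$, let $r$ be its non-increasing, right-continuous rearrangement, which we identify with the kernel $r(U)$. Put
$$q(p)=\int_0^pr(s)\,ds,\qquad \langle Z,r\rangle=\int_0^1Z(s)r(s)\,ds.$$
Then $q(p)\ge p$ is the highest price of an event of probability $p$.

If $X$ has quantile function $Z$, the Hardy–Littlewood inequality gives $E[\rho X]\ge\langle Z,r\rangle$, with equality for some claim distributed as $X$. Hence
$$v_j(\rho)=v_j(r)=\sup\{V^j(Z):\langle Z,r\rangle\le0\}.$$
The right side also defines $v_j(r)$ for unnormalized $r$. Chebyshev's inequality gives $\langle Z,r\rangle\le\langle Z,1\rangle$ for a kernel $r$. It is strict if $Z$ is integrable and neither function is constant.

## 3 Ill-Posedness and Viable Kernels

Call a kernel *viable* if $v_j(\rho)\le\kappa_j$ for all $j$, and let $\mathcal K$ be the set of viable kernels. It does not depend on $M$. Assumption 2.3 gives $1\in\mathcal K$. The first half of that assumption is necessary, apart from the case of equality.

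**Proposition 3.1.** *Drop Assumption 2.3. If some type has a claim with $EX=0$ and $V(X)>\kappa$, then $\mathcal K$ is empty and there is no equilibrium.*

*Proof:* The quantile function $Z$ of $X$ has $\langle Z,r\rangle\le0$ for every kernel. *Q.E.D.*

**Example 3.1.** Let $u_+(x)=x^\alpha$ and $u_-(x)=kx^\beta$, with $\alpha\le\beta<1$. Let $T_+$ and $T_-$ be comparable to $p^\gamma$ and $p^\delta$, as the Tversky–Kahneman distortions are, with $\alpha<\gamma$ and $\delta<\beta$. If $EX^+=EX^-=y$, Markov's inequality gives $V_+(X^+)\le Cy^\alpha$, and Lemma 5.1 below gives $V_-(X^-)\ge cky^\beta$. So Assumption 2.3 holds for large $k$ when $\alpha=\beta$, and for large $k$ or $\kappa$ when $\alpha<\beta$.

If instead $\alpha>\gamma$, there is an integrable claim of infinite value [cf. Rásonyi and Rodrigues (2013)], and no equilibrium exists. This applies to the original estimates $\alpha=0.88$, $\gamma=0.61$.

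**Lemma 3.1.** *Let $\rho\in\mathcal K$. Then $\rho>0$ a.s., and $E[\rho X]\ge0$ for every claim with $V^j(X)\ge\kappa_j$ for some $j$.*

*Proof:* If $P\{\rho=0\}>0$, the claims $n\mathbf 1_{\rho=0}$ are free and have unbounded value. If $E[\rho X]<0$ and $V(X)\ge\kappa$, then $X+\varepsilon$ has negative cost and value above $\kappa$ for small $\varepsilon>0$. *Q.E.D.*

## 4 Main Results

The results are stated in terms of the *pricing problem*
$$\text{Minimize } E[\rho M]\quad\text{subject to }\rho\in\mathcal K.\tag{4.1}$$

**Theorem 4.1.** *Under Assumptions 2.1–2.4, Problem (4.1) has exactly one solution $\rho^*$. An equilibrium exists, and every equilibrium has kernel $\rho^*$. Moreover:*

(i) *$\rho^*$ is a positive, non-increasing function of $M$.*

(ii) *In every equilibrium, each nonzero $X_i$ equals a constant $-\ell_i<0$ on an event $A_i$ and is positive elsewhere. For some $d_i$, we have $\{\rho^*>d_i\}\subset A_i\subset\{\rho^*\ge d_i\}$. These statements hold up to null sets.*

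The downside of the market is thus cut into binary options, and each participant writes one of them. Prices must make all the options written by a given type equally attractive. Far in the tail, this indifference determines the kernel.

Recall that a positive function $f$ *varies regularly with index $a$*, at $0$ or at $\infty$, if $f(tx)/f(x)\to t^a$ there for each $t>0$.

**Theorem 4.2.** *Assume in addition that each $T_-^j$ varies regularly at $0$ with index $\delta_j$, and each $u_-^j$ at $\infty$ with index $\beta_j$, where $0<\delta_j<\beta_j$. Put $\theta=\max_j\delta_j/\beta_j$, and let $r,q$ correspond to $\rho^*$. There are constants $c_j\in(0,\infty)$ such that, with $\Psi=\min_jc_j\chi_j$, exactly one of the following holds:*

(i) *$r$ is constant near $0$, and $M$ is bounded below.*

(ii) *$\limsup_{p\downarrow0}q(p)/\Psi(p)=1$.*

*In case (ii), suppose also that $m$ is $C^1$ near $0$ and that $m'$ varies regularly at $0$ with index $\xi-1$, where $\xi>-\theta$. Then*
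$$q(p)\sim\Psi(p),\qquad r(p)\sim\theta\,\Psi(p)/p\qquad(p\downarrow0),\tag{4.2}$$
*and $P\{\rho^*>x\}$ varies regularly at $\infty$ with index $-1/(1-\theta)$.*

Normal and lognormal payoffs satisfy the condition on $m$ with $\xi=0$. For one type with $u_-(x)=kx^\beta$, and with $dQ=\rho^*dP$, relation (4.2) reads
$$Q\{M\le x\}\sim\text{const}\cdot T_-\big(P\{M\le x\}\big)^{1/\beta}\qquad(x\downarrow\operatorname{ess\,inf}M).$$
The law of $M$ and the attitude to gains affect this relation between $Q$ and $P$ only through the constant. With several types, the exponent is set by the type with the largest $\delta_j/\beta_j$.

**Corollary 4.1.** *Under the assumptions on preferences in Theorem 4.2, either $\rho^*$ has an atom at its maximum, or $E(\rho^*)^a=\infty$ for all $a>1/(1-\theta)$. Hence no market with a deterministic interest rate, a bounded market price of risk and an atomless kernel is an equilibrium. This excludes the Black–Scholes market with a nonzero risk premium.*

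**Corollary 4.2.** *Let Assumptions 2.1 and 2.4 hold. Consider a fixed population of finite mass, without participation costs, whose utilities and distortions are as in kind (G) and satisfy $T_-(p)u_-(1/p)\to\infty$. Suppose that at a nonconstant kernel $\rho$, with $E[\rho|M|]<\infty$, everyone holds an optimal claim, condition 3 of Definition 2.1 holds, and $0<v_j(\rho)<\infty$ for all $j$. Then $\rho$ is the solution of (4.1) for $\kappa_j=v_j(\rho)$. In particular, these $J$ numbers determine $\rho$, and Theorem 4.2 applies to it under the regularity hypotheses stated there.*

## 5 Tranches

A *tranche* is a profile
$$Z=g-\ell\,\mathbf 1_{(0,p)},\qquad \ell>0,\quad 0<p<1,$$
where $g\ge0$ is a profile vanishing on $(0,p)$. We call $p$ its *threshold* and $z=T_-(p)u_-(\ell)$ its *loss value*. The next lemma is the Choquet minimization result of Jin and Zhou (2008), with a short proof in the form we need.

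**Lemma 5.1.** *Let $r$ be positive, non-increasing and integrable, and let $Z$ be a profile with $Z^+\ne0$ and $Z^-\ne0$. There is a tranche with the same positive part, the same cost, and loss value at most $V_-(Z^-)$. The inequality can be taken strict unless $Z$ is a tranche.*

*Proof:* Let $p_0$ be the measure of $\{Z<0\}$, and let $y=\langle Z^-,r\rangle$. Write $Z^-(s)=\sigma((s,1))$ for a measure $\sigma$ on $(0,p_0]$. Then $\hat\sigma(dp)=q(p)\sigma(dp)/y$ is a probability, and
$$Z^-(s)=\int\frac y{q(p)}\mathbf 1_{s<p}\,\hat\sigma(dp).$$
Jensen's inequality gives
$$V_-(Z^-)\ge\int T_-(p)\,u_-\big(y/q(p)\big)\,\hat\sigma(dp).$$
If $\hat\sigma$ is not a point mass, Jensen's inequality is strict for all $s$ between two points of its support, so the last inequality is strict. Choose $p$ at which the integrand does not exceed its mean, and take $\ell=y/q(p)$. *Q.E.D.*

We next bound the size of the relevant tranches. For kind (G), choose $0<\alpha_+<\alpha_-<1$ strictly between the two asymptotic elasticities. For some $N\ge0$,
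$$xu_+'(x)\le\alpha_+u_+(x)+N,\qquad xu_-'(x)\ge\alpha_-u_-(x)-N\qquad(x>0).$$
Equivalently,
$$\frac{u_+(x)+N/\alpha_+}{x^{\alpha_+}}\ \text{ is non-increasing},\qquad \frac{u_-(x)-N/\alpha_-}{x^{\alpha_-}}\ \text{ is non-decreasing}.\tag{5.1}$$
Set $\bar z=1+(\alpha_+\kappa+2N)/(\alpha_--\alpha_+)$ and $L=[0,\bar z]$. For kind (P), set $\alpha_+=\alpha$, $N=0$, $\bar z=1$ and $L=\{1\}$. A tranche is *normalized* for type $j$ if its loss value lies in $L_j$.

**Lemma 5.2.** *Let $r$ be positive, non-increasing and integrable. If $v_j(r)>\kappa_j$, some normalized tranche has $\langle Z,r\rangle\le0$ and $V^j(Z)>\kappa_j$.*

*Proof:* Lemma 5.1 gives a tranche $Z$ satisfying both inequalities. For kind (P), rescale it.

For kind (G), suppose that its loss value exceeds $\bar z$. Write $Z=\tau Z_1$, where $\tau>1$ and $Z_1$ has loss value $\bar z$. If $V(Z_1)\le\kappa$, then $V_+(Z_1^+)\le\kappa+\bar z$, and (5.1) gives
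$$V(Z)\le V(Z_1)+\frac{\tau^{\alpha_+}-1}{\alpha_+}\big(\alpha_+(\kappa+\bar z)+N\big)-\frac{\tau^{\alpha_-}-1}{\alpha_-}\big(\alpha_-\bar z-N\big)<\kappa .$$
The last step uses the choice of $\bar z$ and the fact that $(\tau^a-1)/a$ increases in $a$. This contradiction shows that $Z_1$ is the required tranche. *Q.E.D.*

**Lemma 5.3.** *There is $y_0<\infty$ such that $\ell p\le\ell q(p)\le y_0$ for every viable kernel, whenever $T^j_-(p)u^j_-(\ell)\le\bar z_j$ for some $j$. In particular, $q\le y_0\chi$.*

*Proof:* For $p>1/2$ we have $\ell\le u_-^{-1}(\bar z/T_-(1/2))$. For $p\le1/2$, choose $b$ with $T_+(1/2)u_+(b)>\kappa+\bar z$. The tranche $b\mathbf 1_{[1/2,1)}-\ell\mathbf 1_{(0,p)}$ has value above $\kappa$, so $\ell q(p)\le b$ by Lemma 3.1. For the last assertion take $\ell=1/\chi_j(p)$. *Q.E.D.*

## 6 The Pricing Problem

### 6.1 Existence of a solution

**Proposition 6.1.** *Problem (4.1) has a solution and a finite value $\pi$. Every solution equals $r(U)$, where $r$ is its rearrangement. The infimum over bounded viable kernels is also $\pi$.*

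*Proof:* For $\rho\in\mathcal K$ put $\tilde q(s)=E[\rho\mathbf 1_{U<s}]\le q(s)$. By Fubini's theorem,
$$E[\rho M]=m(\tfrac12)-\int_{(0,1/2]}\tilde q\,dm+\int_{(1/2,1)}(1-\tilde q)\,dm.\tag{6.1}$$
The first integral is finite by Lemma 5.3 and Assumption 2.4. The kernel $r(U)$ is viable and has $\tilde q=q$. For it, the two integrands are dominated by the $dm$-integrable functions $y_0\chi$ and $1-s$.

Since $dm$ has full support, a solution must have $\tilde q=q$, that is, $E[\rho\,|\,U]=r(U)$. As $\rho$ and $r(U)$ have the same law, the conditional Jensen inequality for $\sqrt{1+x^2}$ forces $\rho=r(U)$.

Take a minimizing sequence $r_n$. The concave functions $q_n$ satisfy $|q_n(s)-q_n(t)|\le y_0\chi(|s-t|)$, so a subsequence converges uniformly. Its derivatives converge a.e., and in $L^1$ by Scheffé's lemma, to a kernel $r$.

If $r$ were not viable, truncating a profile and lowering it slightly would give a bounded $Z$ with $V^j(Z)>\kappa_j$ and $\langle Z,r\rangle<0$. Then $\langle Z,r_n\rangle<0$ for large $n$, which is impossible. So $r\in\mathcal K$, and dominated convergence in (6.1) shows that $r$ is a solution.

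Finally, let $r^\varepsilon$ be $r$ with its values on $(0,\varepsilon)$ replaced by their average. Chebyshev's inequality gives $\langle Z,r^\varepsilon\rangle\ge\langle Z,r\rangle$ for all profiles. Hence $r^\varepsilon$ is bounded and viable, and $\langle m,r^\varepsilon\rangle\to\pi$ by (6.1). *Q.E.D.*

### 6.2 The multiplier

Fix a solution $r$. Put $\bar m=m-\pi$ and $a_0=\min_j(\kappa_j+\min L_j)>0$. Define
$$\mathcal Z^j=\{\text{normalized tranches }Z:\ V^j(Z)=\kappa_j,\ \langle Z,r\rangle=0\},$$
$$\mathcal G^j=\{\text{profiles }g\ge0:\ V^j_+(g)\ge a_0,\ \langle g,r\rangle\le y_0\}.$$
Let $\mathcal Z$, $\mathcal G$ and $\mathcal C=\mathcal Z\cup\mathcal G$ be the disjoint unions over $j$. Profiles carry the metrizable topology of convergence in $L^1(0,s)$ for every $s<1$. The set $\mathcal G$ holds the limits of tranches whose thresholds tend to zero.

**Lemma 6.1.** *Let $Z_n$ be normalized tranches of type $j$ with $V^j(Z_n)\ge\kappa_j$ and $\limsup\langle Z_n,r\rangle\le0$. Then a subsequence converges to a point of $\mathcal Z^j\cup\mathcal G^j$. The space $\mathcal C$ is compact.*

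*Proof:* We have $V_+(g_n)\ge a_0$ and $\langle g_n,r\rangle\le y_0+o(1)$. By Lemma A.1 we may assume that $g_n\to g\in\mathcal G^j$, $V_+(g_n)\to V_+(g)$, $p_n\to p$ and $z_n\to z\in L_j$. Since $g\ne0$, we have $p<1$.

If $p>0$, then $\ell_n$ tends to some $\ell$, and the limit $Z$ has $V(Z)\ge\kappa$ and $\langle Z,r\rangle\le0$. Positivity of $r$ gives $\ell>0$. Viability and Lemma 3.1 give $Z\in\mathcal Z^j$.

If $p=0$, then $\ell_np_n\to0$. Otherwise $\ell_np_n\ge\varepsilon$ along a subsequence, with $0<\varepsilon\le1$, and concavity would give $z_n\ge\varepsilon T_-(p_n)u_-(1/p_n)\to\infty$. Hence $Z_n\to g$.

Each $\mathcal G^j$ is compact by Lemma A.1, so $\mathcal C$ is compact. *Q.E.D.*

For a non-increasing kernel $\hat r$, let $\mu_{\hat r}$ be the measure on $(0,1]$ with $\hat r(s)=\mu_{\hat r}((s,1])$.

**Proposition 6.2.** *There is a finite measure $\nu$ on $\mathcal Z$ with $\int\langle|Z|,1\rangle\,d\nu<\infty$ such that the functions*
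$$Y(s)=\int Z(s)\,\nu(dZ),\qquad D(s)=\int_0^s(\bar m-Y)$$
*satisfy $D\ge0$ on $[0,1]$ and $D(1)=0$. For every solution $\hat r$ of (4.1), including $r$,*
$$D=0\ \text{ on }\operatorname{supp}\mu_{\hat r},\qquad \langle Z,\hat r\rangle=0\ \text{ for $\nu$-a.e. }Z.\tag{6.2}$$

*Proof:* Let $H$ be the convex cone generated by the functions $\mathbf 1_{(0,s)}$, $0<s<1$. For $h\in H$, the map $Z\mapsto\langle Z,h\rangle$ is continuous on $\mathcal C$.

*Step 1: some $h_0\in H$ has $\langle Z,h_0\rangle>0$ on $\mathcal C$.* Every $Z\in\mathcal C$ has $\langle Z,1\rangle\in(0,\infty]$. This is clear on $\mathcal G$. On $\mathcal Z$, the claim $Z-\langle Z,1\rangle$ would otherwise violate Assumption 2.3. The open sets $\{Z:\int_0^sZ>0\}$ therefore cover $\mathcal C$. They increase with $s$, so one of them is all of $\mathcal C$.

*Step 2: if $h\in H$ and $\langle Z,h\rangle>0$ on $\mathcal C$, then $\langle\bar m,h\rangle\ge0$.* By optimality of $r$, it suffices to show that $r+\varepsilon h$ is a multiple of a viable kernel for small $\varepsilon>0$. If not, Lemma 5.2 gives $\varepsilon_n\downarrow0$ and normalized tranches $Z_n$ of one type with
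$$V(Z_n)>\kappa,\qquad\langle Z_n,r+\varepsilon_nh\rangle\le0.$$
Lemmas 3.1 and 5.3 yield
$$0\le\langle Z_n,r\rangle\le-\varepsilon_n\langle Z_n,h\rangle\le\varepsilon_ny_0\sup h .$$
Lemma 6.1 then produces $Z\in\mathcal C$ with $\langle Z,h\rangle\le0$, a contradiction.

*Step 3: the measure.* By Lemma B.1 there is a finite measure $\nu$ on $\mathcal C$ with
$$\int_0^s\bar m\ \ge\ \int_{\mathcal C}\Big(\int_0^sZ\Big)\,d\nu\qquad(0<s<1).$$
Since $\langle Z^-,1\rangle\le y_0$, letting $s\uparrow1$ shows that $\int\langle|Z|,1\rangle\,d\nu<\infty$.

The map $(Z,s)\mapsto Z(s)=\lim_n n\int_s^{s+1/n}Z$ is Borel, and
$$-y_0/q(s)\le Z(s)\le y_0/(1-q(s))\qquad(Z\in\mathcal C).$$
So $Y$ is finite, non-decreasing, right-continuous and integrable, and $D$ is continuous and nonnegative on $[0,1]$.

*Step 4: complementary slackness.* Let $\hat r$ be a solution. The bounds $\langle Z^-,\hat r\rangle\le y_0$ and $\langle Z^+,\hat r\rangle\le\langle Z^+,1\rangle$ justify Fubini's theorem in
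$$0=\langle\bar m,\hat r\rangle=\int D\,d\mu_{\hat r}+\int_{\mathcal C}\langle Z,\hat r\rangle\,d\nu .$$
Both integrands are nonnegative, and the second is positive on $\mathcal G$. Hence $\nu(\mathcal G)=0$ and (6.2) holds. Since $r>0$, the point 1 belongs to $\operatorname{supp}\mu_r$, so $D(1)=0$. *Q.E.D.*

## 7 Uniqueness

The objective in (4.1) is linear, so uniqueness has to come from the constraints. The key fact is that an optimal tranche reveals the price of every event at which its payoff changes.

**Lemma 7.1.** *Let $r_1,r_2\in\mathcal K$. Let $Z=g-\ell\mathbf 1_{(0,p)}$ be a tranche with $V(Z)=\kappa$ and $\langle Z,r_1\rangle=\langle Z,r_2\rangle=0$. Then:*

(i) *$g>0$ on $(p,1)$;*

(ii) *$q_1=q_2$ on the support of $dZ$;*

(iii) *if $Z$ jumps at $s$ and both $r_1$ and $r_2$ are constant near $s$, then $r_1(s)=r_2(s)$.*

*Proof:* Let $r$ stand for either kernel. The tranche $Z$ maximizes $V$ at zero cost. Put $\lambda=T_-(p)u_-'(\ell)/q(p)$. Financing an extra cost $\varepsilon$ by changing $\ell$ raises the loss value by $\lambda\varepsilon+o(\varepsilon)$.

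(i) Suppose $g=0$ on $(p,p')$. Replacing $g$ by $\max(g,\varepsilon)$ on $[p,1)$ costs at most $\varepsilon$ and gains at least $u_+(\varepsilon)(w(p')-w(p))$. This contradicts optimality, because $u_+'(0+)=\infty$.

(ii) Let $\phi$ be $C^1$ with compact support in $(0,\infty)$. For small $|\varepsilon|$, the function $g+\varepsilon\phi(g)$ is a nonnegative profile vanishing on $(0,p)$. Optimality gives
$$\int u_+'(g)\phi(g)\,dw=\lambda\langle\phi(g),r\rangle.$$
Let $\phi$ increase to $\mathbf 1_{(x,\infty)}$ and put $s_x=\inf\{s:g(s)>x\}$. Then
$$\int_{\{g>x\}}u_+'(g)\,dw=\lambda\big(1-q(s_x)\big),\qquad 0\le x<\sup g.\tag{7.1}$$
By (i), $s_0=p$. Adding $\lambda q(p)=T_-(p)u_-'(\ell)$ to (7.1) at $x=0$ gives
$$\lambda=T_-(p)u_-'(\ell)+\int_p^1u_+'(g)\,dw .$$
So $\lambda$ is the same for both kernels, and (7.1) gives $q_1(s_x)=q_2(s_x)$. The points $s_x$ are dense in the support of $dZ$.

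(iii) Move the jump from $s$ to $s+t$. For $t>0$ do this by extending the value $Z(s-)$ to the right, and for $t<0$ by extending $Z(s)$ to the left. The result is a tranche. Its cost changes by $-tr(s)(Z(s)-Z(s-))+o(t)$, and its value by $-t\Theta+o(t)$, where
$$\Theta=T_+'(1-s)\big[u_+(Z^+(s))-u_+(Z^+(s-))\big]+T_-'(s)\big[u_-(Z^-(s-))-u_-(Z^-(s))\big].$$
Restore the budget by changing $\ell$. Since $t$ can have either sign, optimality gives $\Theta=\lambda r(s)(Z(s)-Z(s-))$. This determines $r(s)$. *Q.E.D.*

**Proposition 7.1.** *Problem (4.1) has only one solution.*

*Proof:* Let $r$ and $\hat r$ be solutions. Take $\nu,Y,D$ from Proposition 6.2 and put $\Delta=q-\hat q$.

By (6.2), Lemma 7.1 applies to $\nu$-almost every $Z$. The support of $dY$ lies in the closure of the union of the supports of these $dZ$. So $\Delta=0$ on $S=\operatorname{supp}dY\cup\{0,1\}$. Also by (6.2), both kernels are constant, and $\Delta$ is affine, on every open interval where $D>0$.

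Suppose that $\Delta\not\equiv0$ on a component $(a,b)$ of $[0,1]\setminus S$. There $Y$ is constant and $m$ is strictly increasing. Thus $D$ is strictly convex and nonnegative on $[a,b]$, and has at most one zero in $[a,b]$. Since $\Delta(a)=\Delta(b)=0$, there must be such a zero $c\in(a,b)$, and $\Delta$ has nonzero slope on $(a,c)$.

It follows that $D(a)>0$. Hence $a>0$, and $\Delta$ is affine with nonzero slope on a neighborhood of $a$. So $a$ is an isolated point of $S$, which means that $Y$ jumps at $a$. By dominated convergence, a set of tranches of positive $\nu$-measure jump at $a$. Lemma 7.1(iii) gives $r(a)=\hat r(a)$, contradicting the nonzero slope. *Q.E.D.*

## 8 Proof of Main Results

Let $\rho^*=r(U)$ be the solution of (4.1), with $\nu,Y,D$ as in Proposition 6.2.

### 8.1 Proof of Theorem 4.1

*An equilibrium exists.* The relations $D\ge0$ and $D(1)=0$ say that $\bar m(U)$ is smaller than $Y(U)$ in convex order. By the theorem of Strassen (1965), two integrable laws in convex order admit a martingale coupling. Since $\bar m$ is one-to-one, there is therefore a Borel map $\Phi$ such that $\Phi(U,\zeta)$ is uniform and
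$$\int_0^1Y(\Phi(u,t))\,dt=\bar m(u)\quad\text{for a.e. }u.$$
Take $I=\mathcal Z\times[0,1)$ with the measure $\nu\otimes dt$, and put
$$X_{(Z,t)}=Z\big(\Phi(U,(\zeta+t)\bmod1)\big).$$
This claim has quantile function $Z$, so its value is the participation cost of its type. Also $\int E|X_i|\,di<\infty$, and
$$\int_IX_i\,di=\int_0^1Y(\Phi(U,t))\,dt=M-\pi .$$
Since $E[\rho^*X_i^-]\le y_0$, Fubini's theorem gives $\int E[\rho^*X_i]\,di=0$. The integrand is nonnegative by Lemma 3.1, so it vanishes a.e. Discarding a null set of participants, we obtain an equilibrium.

*Every equilibrium has kernel $\rho^*$.* Let $(\rho,(X_i))$ be an equilibrium, so that $\rho\in\mathcal K$. For bounded $\rho'\in\mathcal K$, market clearing and Lemma 3.1 give
$$E[\rho'M]-E[\rho M]=\int_IE[\rho'X_i]\,di\ge0 .$$
By Propositions 6.1 and 7.1, $\rho=\rho^*$. Assertion (i) follows from Proposition 6.1 and Lemma 3.1.

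*Assertion (ii).* Let $Z$ be the quantile function of $X_i\ne0$. Then $0=E[\rho^*X_i]\ge\langle Z,r\rangle\ge0$. By viability and the strict inequality in Lemma 5.1, $Z$ is a tranche, with threshold $p$ say. It is positive on $(p,1)$ by Lemma 7.1(i).

Put $A_i=\{X_i<0\}$. Equality must hold in both $E[\rho^*X_i^+]\ge\langle Z^+,r\rangle$ and $E[\rho^*\mathbf 1_{A_i}]\le q(p)$. The second equality gives the inclusions, with $d_i=r(p)$. *Q.E.D.*

### 8.2 Proof of Theorem 4.2

We use the standard theory of regular variation [Bingham, Goldie and Teugels (1987, Chapter 1)]. The defining convergence is locally uniform, and inverses of monotone functions of nonzero index have the reciprocal index. If $f$ has index $a>-1$ at $0$, then $\int_0^pf\sim pf(p)/(a+1)$ (Karamata's theorem). If $f$ is monotone and $\int_0^pf$ has index $a>0$, then $pf(p)\sim a\int_0^pf$ (the monotone density theorem).

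Let $\mathcal T$ be the set of thresholds of the tranches in $\mathcal Z$. By Lemma A.1 there is $y_1>0$ such that every profile $g\ge0$ with $V_+^j(g)\ge a_0$ costs at least $y_1$. Hence
$$c_j=\inf\big\{z^{-1/\beta_j}\langle g,r\rangle:\ 0<z\in L_j,\ g\ge0\text{ a profile},\ V^j_+(g)\ge\kappa_j+z\big\}$$
lies in $(0,\infty)$. The function $\Psi=\min_jc_j\chi_j$ varies regularly at $0$ with index $\theta\in(0,1)$.

*Step 1: $\Psi$ bounds $q$, and the bound is attained at thresholds.* We claim that
$$\limsup_{p\downarrow0}\frac{q(p)}{\Psi(p)}\le1,\qquad\text{and}\qquad\frac{q(p_n)}{\Psi(p_n)}\to1\ \text{ whenever }\ \mathcal T\ni p_n\to0.\tag{8.1}$$
Put $\ell_j(p,z)=(u^j_-)^{-1}(z/T^j_-(p))$. As $p\downarrow0$, we have $\ell_j(p,z)\chi_j(p)\to z^{1/\beta_j}$. By monotonicity the convergence is uniform in $z\in[0,\bar z_j]$.

Take $(z,g)$ as in the definition of $c_j$, and let $0<z'<z$. For small $p$, the tranche $g\mathbf 1_{[p,1)}-\ell_j(p,z')\mathbf 1_{(0,p)}$ has value above $\kappa_j$. So $\ell_j(p,z')q(p)\le\langle g,r\rangle$. This gives $\limsup q/\chi_j\le c_j$ for each $j$, which is the first claim.

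For tranches in $\mathcal Z^j$ with $p_n\to0$, the zero-cost condition gives
$$\frac{\chi_j(p_n)}{q(p_n)}=\frac{z_n^{1/\beta_j}+o(1)}{\langle g_n,r\rangle}\le\frac1{c_j}+o(1),$$
since $\langle g_n,r\rangle\ge\max(c_jz_n^{1/\beta_j},y_1)$. The second claim follows.

*Step 2: the alternative.* If $\mathcal T$ accumulates at $0$, then (8.1) gives (ii). Otherwise $Y$ is constant near $0$. Then $D\ge0$ implies that $m$ is bounded below. Also $D$ is strictly convex near $0$, hence positive there, and $r$ is constant near $0$ by (6.2). This is (i). It excludes (ii), because $p=o(\Psi(p))$.

From now on assume (ii) and the condition on $m$. Since $r$ is not constant near $0$, the zeros of $D$ accumulate at $0$ by (6.2). Put $B(s)=sm'(s)$. For each $t>0$,
$$\frac{m(ts)-m(s)}{B(s)}\to f(t):=\int_1^tx^{\xi-1}\,dx\qquad(s\downarrow0).\tag{8.2}$$
At a small zero $b$ of $D$, minimality gives $Y(b)\le\bar m(b)\le Y(b-)$. Hence $Y(b)=\bar m(b)$.

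*Step 3: gains are negligible in the tail.* Put $\Gamma(s)=\int Z^+(s)\,d\nu$, a non-decreasing function. If $[s,s']$ contains no point of $\mathcal T$, then each $Z^-$ is constant on it, so
$$Y(s')-Y(s)\le\Gamma(s').\tag{8.3}$$
We claim that
$$\Gamma(b)=o(B(b))\quad\text{as }b\downarrow0\text{ through zeros of }D.\tag{8.4}$$
A tranche in $\mathcal Z$ with threshold $p\le b$ satisfies
$$(1-q(b))Z^+(b)\le\langle Z^+,r\rangle=\ell q(p)\le\int_0^b\big(Z(b)-Z(s)\big)r(s)\,ds.$$
For $p>b$ both outer terms vanish. Moreover, (6.2) and $D(b)=0$ give
$$\int_0^b(\bar m-Y)r=\int D(t\wedge b)\,\mu_r(dt)=0.$$
Integrating over $\nu$, we obtain
$$(1-q(b))\Gamma(b)\le\int_0^b\big(m(b)-m(s)\big)r(s)\,ds=\int_0^bq\,m'=O\big(\Psi(b)B(b)\big).$$
The last step uses (8.1) and Karamata's theorem, as $\theta+\xi>0$. This proves (8.4).

*Step 4: components $(a,b)$ of $\{D>0\}$ satisfy $b/a\to1$ as $b\downarrow0$.* Suppose instead that $b\ge t^2a$ along a sequence, for some $t>1$. Choose $\varepsilon>0$ with
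$$2f(1+2\varepsilon)<f(t),\qquad 2|f(1-2\varepsilon)|<|f(1/t)|.$$
Put $a'=(1+\varepsilon)a$ and $b'=(1-\varepsilon)b$.

The function $q$ is affine on $[a,b]$. A threshold $p\in[a',b']$ would therefore satisfy
$$2q(p)=q\big((1-\varepsilon/2)p\big)+q\big((1+\varepsilon/2)p\big).$$
If this happened infinitely often, (8.1) would give $2\le(1-\varepsilon/2)^\theta+(1+\varepsilon/2)^\theta$, which is false. So (8.3) eventually applies to $[a',b']$.

Since $D(a)=0\le D((1+2\varepsilon)a)$, monotonicity of $Y$ and $m$ gives $Y(a)+Y(a')\le2\bar m((1+2\varepsilon)a)$. Similarly, $Y(b')+Y(b)\ge2\bar m((1-2\varepsilon)b)$. Using $ta\le b/t$, we get
$$\begin{aligned}\Gamma(b)\ge Y(b')-Y(a')\ge{}&[m(ta)-m(a)]-2[m((1+2\varepsilon)a)-m(a)]\\&+[m(b)-m(b/t)]-2[m(b)-m((1-2\varepsilon)b)].\end{aligned}$$
By (8.2), the first line on the right is eventually positive, and the second exceeds a fixed positive multiple of $B(b)$. This contradicts (8.4).

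*Step 5: thresholds occur at every small scale.* Fix $t>1$. By Step 4, for small $s$ there are zeros $a\in[s/t^3,s/t^2]$ and $b\in[s/t,s]$ of $D$. Then
$$Y(b)-Y(a)=m(b)-m(a)\ge m(b)-m(b/t)\sim|f(1/t)|\,B(b).$$
By (8.3) and (8.4), the interval $[a,b]$ contains some $p\in\mathcal T$ when $s$ is small. Hence
$$q(s)\ge q(p)\ge(1-o(1))\Psi(s/t^3)=(t^{-3\theta}-o(1))\Psi(s).$$
Letting $t\downarrow1$ gives $q\sim\Psi$. The monotone density theorem gives the second relation in (4.2). Inverting $r$ gives the tail of $\rho^*$. *Q.E.D.*

### 8.3 Proofs of the corollaries

*Corollary 4.1.* If $E(\rho^*)^a<\infty$ with $1-1/a>\theta$, Hölder's inequality gives $q(p)=O(p^{1-1/a})=o(\Psi(p))$. So case (i) holds, and $\rho^*$ has an atom at its maximum. With a deterministic interest rate and a bounded market price of risk, the kernel has all moments. *Q.E.D.*

*Corollary 4.2.* Put $\kappa_j=v_j(\rho)$. Optimal claims have zero cost, so Definition 2.1 is satisfied. If $X\ne0$ and $EX=0$, its quantile function has $\langle Z,r\rangle<0$, because $r$ is nonconstant. Lemma 3.1, whose proof does not use Assumption 2.3, gives $V^j(X)<\kappa_j$. Thus Assumptions 2.1–2.4 hold and Theorem 4.1 applies. *Q.E.D.*

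## 9 An Example with Two-Piece CRRA Utility

Consider one type of kind (P), with $T_+(p)=p$ and $T_-(p)=p^\delta$, where $0<\delta<\alpha$. Put $\theta=\delta/\alpha$ and $\bar t=(\alpha/(k\delta))^{1/(1-\alpha)}$. Assume that
$$(1-\alpha)\bar t<\alpha,\qquad\frac\delta{\alpha-(1-\alpha)\bar t}+\frac{(1-\delta)\bar t}\alpha<1,\qquad(1-\theta)\bar t\le(1-\alpha)\theta.\tag{9.1}$$
These inequalities hold for all large $k$. They also hold for the Tversky–Kahneman values $\alpha=0.88$, $\delta=0.69$, $k=2.25$, for which $\bar t<0.01$.

For $0<p\le1$, let $t=t(p)$ be the unique positive root of
$$\alpha t^{\alpha-1}-(1-\alpha)t^\alpha=k\delta p^{\delta-1}.\tag{9.2}$$
It is smooth in $p$ and satisfies $t\le\bar t$. Define
$$\eta=\frac\delta{\alpha-(1-\alpha)t},\qquad\bar q(p)=\exp\Big(-\int_p^1\eta(s)\frac{ds}s\Big),\qquad\bar r=\bar q\,',$$
$$n=\bar r^{-1/(1-\alpha)},\qquad\bar\varphi(p)=\big(kp^\delta\,\bar q(p)^{-\alpha}\big)^{1/(1-\alpha)}.$$
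These functions depend only on $(\alpha,\delta,k)$. The market enters through
$$A(p)=\frac{\int_0^p\bar q\,dm}{\bar\varphi(p)+n(p)\bar q(p)},\qquad\Pi(p)=m(p)-A(p)n(p).$$

**Theorem 9.1.** *Let Assumption 2.1 and (9.1) hold. Suppose that $m$ is $C^1$ and that $pm'(p)$ is non-decreasing. Then Assumptions 2.2–2.4 hold, and the equation*
$$\int_p^1\big(m(s)-\Pi(p)\big)^\alpha ds=A(p)^\alpha\,\bar\varphi(p)\tag{9.3}$$
*has a root $p^*\in(0,1)$. For any root, the equilibrium price of the market is $\pi=\Pi(p^*)$, and the unique equilibrium kernel is*
$$\rho^*=\mathrm{const}\cdot\begin{cases}\bar r(U),&U\le p^*,\\[2pt]\Big(\dfrac{M-\pi}{A(p^*)}\Big)^{\alpha-1},&U>p^*.\end{cases}\tag{9.4}$$

The condition on $m$ says that the distribution function of $M$ is log-concave. It holds for all normal and lognormal payoffs.

*Proof: Step 1: identities.* By (9.2), $\bar r/\bar q=t^{\alpha-1}/(kp^\delta)$, so $n\bar q=t\bar\varphi$. Also $p\bar\varphi'/\bar\varphi=(\delta-\alpha\eta)/(1-\alpha)=-t\eta$. Therefore
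$$\bar\varphi'=-n\bar r=-n^\alpha,\qquad(\bar\varphi+n\bar q)'=n'\bar q .$$
Differentiating (9.2) and using (9.1) gives
$$\frac{p\bar r'}{\bar r}=-1+\eta+\frac{(1-\delta)t}{\alpha(1+t)}\in[\theta-1,0).$$
So $\bar r$ is decreasing, $n$ and $\bar\varphi$ are bounded, and $0<pn'/n\le(1-\theta)/(1-\alpha)$.

*Step 2: $A$ and $\Pi$ are non-decreasing.* Since $\eta\ge\theta$, we have $\bar q(s)\le\bar q(p)(s/p)^\theta$ for $s\le p$. Hence
$$\int_0^p\bar q\,dm\le pm'(p)\,\bar q(p)/\theta.$$
So the numerator of $A$ is finite and has elasticity at least $\theta$. The denominator has elasticity $\frac t{1+t}\cdot\frac{pn'}n$, which is at most $\theta$ by (9.1). Thus $A'\ge0$, and $A(0+)=0$. Differentiating $A(\bar\varphi+n\bar q)=\int_0^p\bar q\,dm$ gives
$$\Pi'=A'\bar\varphi/\bar q\ge0.\tag{9.5}$$

*Step 3: a root exists.* Both sides of (9.3) are continuous in $p$. As $p\downarrow0$, the right side tends to 0, while the left side is at least $\int_{1/2}^1(m-m(1/2))^\alpha>0$. As $p\uparrow1$, the left side divided by $A(p)^\alpha$ is at most
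$$A(\tfrac12)^{-\alpha}\int_p^1\big(m-m(\tfrac12)\big)^\alpha+(1-p)\,n(1)^\alpha\to0,$$
while $\bar\varphi(1)>0$. So a root $p^*$ exists. Put $\pi^*=\Pi(p^*)$.

*Step 4: viability.* Define
$$G(s)=\begin{cases}n(s),&s\le p^*,\\(m(s)-\pi^*)/A(p^*),&s>p^*,\end{cases}\qquad r=G^{\alpha-1},\qquad\varphi(p)=\int_p^1G^\alpha .$$
The function $r$ is continuous, strictly decreasing and integrable. By (9.3), $q=\bar q$ and $\varphi=\bar\varphi$ on $(0,p^*]$. For $s>p^*$, Step 2 gives
$$m(s)-\pi^*\ge A(s)n(s)\ge A(p^*)n(s).$$
So $G\ge n$ there, whence $q\le\bar q$ and $\varphi\le\bar\varphi$. Thus
$$q(p)^\alpha\varphi(p)^{1-\alpha}\le kp^\delta,\quad\text{with equality for }p\le p^*.\tag{9.6}$$
For a tranche of nonpositive cost, Hölder's inequality and (9.6) give
$$\int_p^1g^\alpha\le\langle g,r\rangle^\alpha\varphi(p)^{1-\alpha}\le kp^\delta\ell^\alpha.$$
By Lemma 5.1, $v(r)=0$.

Since $r$ is nonconstant, the argument for Corollary 4.2 gives the first half of Assumption 2.3. The second half follows from $\delta<\alpha$. Assumption 2.4 holds because $pm'(p)$ is bounded near 0.

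*Step 5: market clearing.* For $p\le p^*$, the tranche
$$Z_p=G\,\mathbf 1_{[p,1)}-\frac{\bar\varphi(p)}{\bar q(p)}\mathbf 1_{(0,p)}$$
has zero cost, and zero value by (9.6). Let the participants be $p\in(0,p^*)$, with measure $dA(p)$. By (9.5),
$$\int_0^{p^*}Z_p(s)\,dA(p)=A(s\wedge p^*)G(s)-\big(\pi^*-\Pi(s\wedge p^*)\big)=m(s)-\pi^*.$$
The two middle terms are the aggregate gain and the aggregate loss. Each is bounded by $|m(s)|$ plus a constant, hence integrable against both $ds$ and $r\,ds$. Fubini's theorem gives $\langle m-\pi^*,r\rangle=0$. So the normalization of $r$ is an equilibrium kernel, and Theorem 4.1 completes the proof. *Q.E.D.*

Inequality (9.6) is the well-posedness condition $\inf_ck(c)\ge1$ in Section 9 of Jin and Zhou (2008). In equilibrium it holds with equality over a whole interval of thresholds.

On good states, (9.4) is the marginal utility of the aggregate gain. On the remaining states, which include all those with $M<\pi$, it is a multiple of a function of rank that does not depend on the law of $M$. Case (ii) of Theorem 4.2 holds here even for lognormal $M$. For the numerical values above, the tail index of the kernel is $\alpha/(\alpha-\delta)\approx4.6$.

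## 10 How the Behavioral Criterion Affects the Equity Premium

We return to the general model.

**Theorem 10.1.** *Under Assumptions 2.1–2.4, the premium $EM-E[\rho^*M]$ is strictly positive. Replacing $M$ by $a+bM$, with $b>0$, leaves $\rho^*$ unchanged and multiplies the premium by $b$. Among economies satisfying these assumptions, the premium weakly rises when some $u^j_-$, $T^j_-$ or $\kappa_j$ is increased, and weakly falls when a type is added.*

*Proof:* If $\nu=0$, then $D$ would be strictly convex with $D(0)=D(1)=0$, contradicting $D\ge0$. Hence $\nu\ne0$. By Step 1 in the proof of Proposition 6.2,
$$EM-\pi=\int\langle Z,1\rangle\,d\nu>0.$$
The other assertions follow from Theorem 4.1. The set $\mathcal K$ does not depend on $M$. It grows under the listed increases and shrinks when a type is added. *Q.E.D.*

When $M$ has finite variance, the Sharpe ratio of the market is therefore unchanged when aggregate risk is scaled down. Under smooth expected utility it would tend to zero. For kind (P), this is an equilibrium counterpart of the explanation of the equity premium proposed by Benartzi and Thaler (1995), in a market where investors may hold arbitrary derivatives. For kind (G), the adjustment takes place through the mass of participants.

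## 11 Concluding Remarks

The two distinctive features of behavioral portfolio selection both carry over to prices. The constraints that keep the portfolio problem well-posed, or entry unprofitable, determine the kernel through Problem (4.1). The binary form of optimal losses divides crash risk among many investors, and their indifference fixes its price.

The results have limits. The reference point is the risk-free return, and there are no expected utility investors. For fixed populations with general utilities, Corollary 4.2 describes equilibria but asserts neither their existence nor their uniqueness. When $M$ is bounded below, we have not determined in general which case of Theorem 4.2 occurs. Finally, completeness is assumed rather than derived from trading in a given set of securities.

## Appendix

### A A Compactness Lemma

The proof adapts the use of asymptotic elasticity in Kramkov and Schachermayer (1999).

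**Lemma A.1.** *Let $r\in\mathcal K$, and let $g_n\ge0$ be profiles with $\sup_n\langle g_n,r\rangle<\infty$. A subsequence converges a.e., and in $L^1(0,s)$ for every $s<1$, to a profile $g$. Along it, $\langle g,r\rangle\le\liminf\langle g_n,r\rangle$ and $V^j_+(g_n)\to V^j_+(g)<\infty$ for each $j$.*

*Proof:* Every profile $g\ge0$ of finite cost has $V_+(g)<\infty$. Otherwise $g\mathbf 1_{[1/2,1)}$, financed by a constant loss on $(0,1/2)$, would contradict viability.

We claim that, for each $y<\infty$,
$$\lim_{s\uparrow1}\ \sup\Big\{\int_s^1u_+(g)\,dw:\ g\ge0\text{ a profile},\ \langle g,r\rangle\le y\Big\}=0.\tag{A.1}$$
If not, there are $\varepsilon>0$, points $s_1<s_2<\cdots$ and profiles $f_n\ge0$ of cost at most $y$ with $\int_{s_n}^{s_{n+1}}u_+(f_n)\,dw>\varepsilon$. Since $\alpha_+<1$, the profile $f=\sum_nn^{-1/\alpha_+}f_n$ has finite cost. The first half of (5.1), which also holds for kind (P), gives $u_+(tx)\ge t^{\alpha_+}u_+(x)-N/\alpha_+$ for $t\le1$. Hence
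$$V_+(f)\ge\sum_n\frac\varepsilon n-\frac N{\alpha_+}=\infty,$$
a contradiction.

Now let $y$ bound the costs of the $g_n$. Then $g_n(s)\le y/(1-q(s))<\infty$. Helly's theorem gives a subsequence converging a.e., boundedly on each $(0,s)$. Convergence fails on at most a countable set, which $dw$ does not charge. Fatou's lemma gives the inequality for costs. Bounded convergence and (A.1) give the convergence of the values. *Q.E.D.*

### B A Multiplier Rule

**Lemma B.1.** *Let $\mathcal C$ be a compact metric space and $H$ a convex cone. Let $f:H\to\mathbb R$ and $\Lambda:H\to C(\mathcal C)$ be linear. Suppose that $\Lambda h_0>0$ on $\mathcal C$ for some $h_0\in H$, and that $f(h)\ge0$ whenever $\Lambda h>0$ on $\mathcal C$. Then there is a finite positive measure $\nu$ with $f(h)\ge\int\Lambda h\,d\nu$ for all $h\in H$.*

*Proof:* The set of pairs $(\phi,t)\in C(\mathcal C)\times\mathbb R$ such that $\phi<\Lambda h$ and $t>f(h)$ for some $h\in H$ is open and convex, and it omits the origin. By separation and the Riesz theorem, there is $(\nu,\tau)\ne0$ with $\tau t\ge\int\phi\,d\nu$ on this set.

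Raising $t$ and lowering $\phi$ shows that $\tau\ge0$ and $\nu\ge0$. Passing to the boundary gives $\tau f(h)\ge\int\Lambda h\,d\nu$. If $\tau=0$, the choice $h=h_0$ forces $\nu=0$. So $\tau>0$, and we divide by it. *Q.E.D.*
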